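# Algebraic Adjoint Networks for Lattice Boltzmann Machines Need Ω(n log n) Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

The partition sum of a decimatable Boltzmann machine and the correlations needed for learning can be computed by a feedforward network of linear size. We determine how far this extends. We consider exact networks in which every node solves a polynomial equation of bounded degree in the Boltzmann factors and the earlier nodes. This covers decimation as well as arithmetic circuits with subtraction, division, and square roots. For the square lattice with $n$ nodes and one free weight per edge, every such network needs $\Omega(n\log n)$ nodes. The bound uses no complexity assumption, holds on every open set of weights, and holds even without bias weights, where the partition sum is given by a determinant. In that case it is attained by a network of unbounded fan-in. Consequently, a minor-closed class of graphs has such networks of linear size if and only if its treewidth is bounded. We also obtain $\Omega(n\log n)$ arithmetic circuit lower bounds for weighted planar perfect matchings and for determinants with a planar sparsity pattern.

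## 1 Introduction

Learning in a Boltzmann machine (Ackley, Hinton, and Sejnowski 1985) requires the correlations of all pairs of adjacent nodes. Saul and Jordan (1994) computed them exactly in tree-like machines by decimation. Rüger (1997) extended decimation to nodes with three neighbours and arranged the calculation as a deterministic *adjoint network* with $O(n)$ nodes. A forward pass gives the partition sum, and a backward pass gives all correlations of adjacent nodes.

Which other machines have such a network? Decimatable machines have treewidth at most three, and variable elimination gives linear size for every fixed treewidth. The natural next candidates are planar machines without bias weights. Their treewidth is unbounded, but their partition sum reduces to a sparse determinant (Kac and Ward 1952). Hardness results for inference with general potentials (Chandrasekaran, Srebro, and Harsha 2008) therefore do not apply to them.

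Two kinds of lower bound are known for such planar problems. The first concerns particular methods. Gaussian elimination on a lattice creates $\Omega(n\log n)$ nonzero entries in every elimination order (Hoffman, Martin, and Rose 1973), and reducing a plane graph by facial star-triangle and series-parallel steps can take $\Omega(n^{3/2})$ steps (Chang and Erickson 2015). The second concerns general arithmetic circuits. Curticapean and Wang (2026) showed that weighted perfect matchings of the lattice cannot be counted with $O(n^{\omega/2-\varepsilon})$ operations, where $\omega$ is the exponent of matrix multiplication. Their bound exceeds ours if $\omega>2$, but it leaves linear size possible if $\omega=2$. To our knowledge, linear size has not been excluded unconditionally before.

Section 2 defines the networks that we study. Section 3 shows that a small network forces every system of linear equations in the variables and the gradient to have few regular solutions. This is the method of Strassen (1973) and Baur and Strassen (1983). The difficulty is to find $n^{\Omega(n)}$ solutions in a planar machine with only $O(n)$ edges.

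Section 4 supplies them from the incidence matrix of a family of digital lines (Chun, Korman, Nöllenburg, and Tokuyama 2009; Christ, Pálvölgyi, and Stojaković 2012), which has a very large minor. The closest earlier result is in the preprint *How Many Bits Do Shortest Paths Require?* (arXiv:2612.47681, Appendix F.1). It estimates minors of the Fourier blocks of such matrices, to the same order, for lines derived from a random permutation. We therefore do not claim the existence of large minors as new. We give a self-contained proof for an explicit family, and it bounds individual singular values.

Section 5 builds these lines into a lattice machine. It proves the lower bound, a matching upper bound, and the classification of minor-closed classes.

## 2 Boltzmann Machines and Algebraic Networks

A Boltzmann machine is given by a graph $G=(N,E)$ and effective weights $v\in\mathbb R^E$, that is, weights divided by the temperature. Its partition sum is

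$$Z=\sum_{s\in\{-1,1\}^N}\exp\Big(\sum_{(i,j)\in E}v_{ij}s_is_j\Big).$$

A bias node, if present, is treated as an ordinary node of $G$. Fixing its activation would halve $Z$ and leave all correlations $\langle s_is_j\rangle$ unchanged.

Put $x_e=\exp(v_e)$ and $t_e=\tanh(v_e)$. An edge set is *even* if it meets every node an even number of times. Expanding $\exp(v_es_is_j)=\cosh(v_e)(1+t_es_is_j)$ gives

$$Z=2^{|N|}f_G(t)\prod_{e\in E}\cosh(v_e),\qquad f_G(t):=\sum_{F\subset E\text{ even}}\ \prod_{e\in F}t_e. \tag{1}$$

For $e=(i,j)$, the *edge correlation* is

$$\langle s_is_j\rangle=\frac{x_e}{Z}\frac{\partial Z}{\partial x_e}=t_e+(1-t_e^2)\,\frac{\partial f_G/\partial t_e}{f_G}. \tag{2}$$

**Definition 2.1 (algebraic network).** Let the input $x$ range over a nonempty open set $U\subset\mathbb R^I$. An *algebraic network* of degree $d$ and size $S$ is a sequence of real-analytic functions $o_1,\dots,o_S:U\to\mathbb C$, called nodes, with the following property. For every $a$ there is a complex polynomial $P_a(x,O_1,\dots,O_a)$ of total degree at most $d$ such that, for all $x\in U$, the polynomial

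$$O_a\mapsto P_a\big(x,o_1(x),\dots,o_{a-1}(x),O_a\big)$$

is nonzero and has $o_a(x)$ as a root. The network *computes* the functions that occur among its nodes. For a Boltzmann machine, the inputs are the Boltzmann factors $x_e>0$. □

Neither the coefficients nor the fan-in are restricted, and $U$ may be arbitrarily small. An arithmetic circuit with divisions and square roots is, on a suitable $U$, a network of degree 2.

Rüger's adjoint network is of this kind once its node values are exponentiated. His decimation formulae (8)–(11) become fourth roots of rational functions of three variables, and his sums become products. Splitting these into elementary operations gives a network of degree 2 and size $O(|N|)$ that computes $Z$.

We write $\Lambda_{p,m}$ for the rectangular lattice with $p\times m$ nodes and edges between nearest neighbours.

## 3 The Degree of the Gradient

The arguments in this section are standard. We give them in the form needed for implicitly defined nodes.

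**Lemma 3.1 (backward pass).** *Let a network of degree $d$ and size $S$ compute $F$ on $U\subset\mathbb R^I$. Then a network of degree $d$ and size $2S+|I|$ computes $F$ and all $\partial F/\partial x_e$ on a nonempty open subset of $U$. The subset can be taken to be $U$ if no $\partial P_a/\partial O_a$ vanishes at any point of the computation.* □

*Proof.* Suppose $\partial P_a/\partial O_a$, evaluated at the node values, vanishes on all of $U$. Then it can replace $P_a$, since a nonzero polynomial with a root has a nonzero derivative. Each replacement lowers the degree. After finitely many replacements and after shrinking $U$, no $\partial P_a/\partial O_a$ vanishes anywhere.

Let $F=o_z$. For $b=S,\dots,1$, define a new node $\lambda_b$ by

$$\sum_{a\ge b}\lambda_a\frac{\partial P_a}{\partial O_b}=\begin{cases}-1&\text{if }b=z,\\0&\text{otherwise.}\end{cases}$$

This equation has degree at most $d$, and the coefficient of $\lambda_b$ does not vanish. Differentiate the identities $P_a=0$ with respect to $x_e$, multiply by $\lambda_a$, and sum. The result is $\partial F/\partial x_e=\sum_a\lambda_a\,\partial P_a/\partial x_e$, which takes one more node for each input. ■

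**Definition 3.2 (gradient degree).** Let $f$ be a nonzero complex polynomial in the variables $(t_e)_{e\in I}$. A *test system* consists of $|I|$ affine-linear equations in the $2|I|$ components of $(t,\nabla f(t)/f(t))$. A solution $t\in\mathbb C^I$ is *regular* if $f(t)\neq0$ and the Jacobian of the system with respect to $t$ is nonsingular there. The *gradient degree* $D(f)$ is the largest number of regular solutions of a test system. □

We use two facts from Heintz (1983), where the degree of an affine variety is the sum of the degrees of its irreducible components. First, $\deg(X\cap Y)\le\deg X\cdot\deg Y$. Second, the closure of the image of $X$ under a linear map has degree at most $\deg X$.

Let $\Gamma_f$ be the closure of the graph of $\nabla f/f$, which is irreducible of dimension $|I|$. A regular solution gives an isolated point of the intersection of $\Gamma_f$ with an affine subspace. Hence $D(f)\le\deg\Gamma_f<\infty$.

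**Lemma 3.3 (degree bound).** *Suppose the inputs and nodes of a network of degree $d$ and size $S$ on $U\subset\mathbb R^I$ include functions $(t_e)_{e\in I}$ and $(g_e)_{e\in I}$. Assume that, on $U$, the Jacobian of $x\mapsto t$ is nonsingular, $f(t)\ne0$, and $g=\nabla f(t)/f(t)$. Then $D(f)\le d^S$.* □

*Proof.* As above, assume that no $\partial P_a/\partial O_a$ vanishes. The variety $X\subset\mathbb C^I\times\mathbb C^S$ defined by $P_1=\dots=P_S=0$ has degree at most $d^S$. The matrix $(\partial P_a/\partial O_b)$ is triangular and nonsingular at the points of the computation. Near such a point, $X$ is therefore the graph of the holomorphic continuation of $(o_1,\dots,o_S)$. This piece is Zariski dense in one irreducible component $X_0$.

By the identity theorem, $g=\nabla f(t)/f(t)$ on the piece. Its projection to the coordinates $(t,g)$ thus lies in $\Gamma_f$, and it contains an open subset of $\Gamma_f$ because $x\mapsto t$ is locally invertible. So $\Gamma_f$ is the closure of the projection of $X_0$, and $\deg\Gamma_f\le\deg X_0\le d^S$. ■

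**Lemma 3.4 (monotonicity).**

*(i) Replacing a variable $t_e$ by $\alpha t_e+\beta$ with $\alpha\neq0$ leaves $D$ unchanged. Fixing a variable does not increase $D$, provided the resulting polynomial is nonzero.*

*(ii) If $f_\varepsilon(t)$ is a polynomial in $(\varepsilon,t)$ and $f_0\ne0$, then $D(f_0)\le D(f_\varepsilon)$ for all sufficiently small $\varepsilon$.*

*(iii) If $f$ and $f'$ have disjoint variables, then $D(ff')\ge D(f)D(f')$.*

*(iv) If $G'$ is a minor of $G$, then $D(f_{G'})\le D(f_G)$.* □

*Proof.* (i) The replacement acts affinely and invertibly on $(t,\nabla f/f)$. To fix a variable, add the equation $t_e=\text{const}$ to a test system for the smaller polynomial. The new Jacobian is block triangular.

(ii) Regular solutions persist by the implicit function theorem.

(iii) Combine a test system for $f$ with one for $f'$.

(iv) Setting $t_e=0$ in $f_G$ deletes $e$, and setting $t_e=1$ contracts it if it is not a loop. Apply (i). ■

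These operations are applied to the polynomial and never to the network. We may therefore use complex or infinite weights at which the network is undefined.

## 4 Digital Lines

For $L=2^k$ and $j\in\mathbb Z$, define $\sigma^k(j)\in\mathbb Z^L$ by concatenation:

$$\sigma^0(j)=(j),\qquad \sigma^k(j)=\big(\sigma^{k-1}(\lfloor j/2\rfloor),\ \sigma^{k-1}(\lceil j/2\rceil)\big).$$

We omit $k$, write the entries as $\sigma_\tau(j)$ for $0\le\tau<L$, and put $h_\tau(j)=\sum_{\tau'<\tau}\sigma_{\tau'}(j)$. Induction gives the following properties:

- The entries of $\sigma(j)$ sum to $j$, and $\sigma(0)=0$.
- The difference $\sigma(j+1)-\sigma(j)$ is a standard basis vector.
- We have $\sigma(j+L)=\sigma(j)+(1,\dots,1)$.

Hence there is a bijection $\rho:\{0,\dots,L-1\}\to\{1,\dots,L\}$ such that, for $0\le j\le L$,

$$\sigma_\tau(j)=\begin{cases}1&\text{if }\rho(\tau)\le j,\\0&\text{otherwise.}\end{cases} \tag{3}$$

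The *strip* is the directed graph whose arcs $(\tau,y,\sigma)$ lead from $(\tau,y)$ to $(\tau+1,y+\sigma)$, for $0\le\tau<L$, $0\le y<2L$, and $\sigma\in\{0,1\}$. For $0\le y,j<L$, the *digital line* $(y,j)$ consists of the arcs $(\tau,y+h_\tau(j),\sigma_\tau(j))$. It leads from $(0,y)$ to $(L,y+j)$. Let $R$ be the $L^2\times4L^2$ incidence matrix of lines and arcs.

We show that $R$ expands a subspace of dimension $\Omega(L^2)$. After a Fourier transformation, each level of the recursion splits into $2\times2$ maps. Some of these are singular, so we cannot simply multiply their smallest singular values. We instead follow an indefinite quadratic form through the levels, as in the invariant-cone method for Lyapunov exponents (Wojtkowski 1985).

Let $0<\psi\le\psi_0:=10^{-24}$. For an angle $\alpha$ modulo $\pi$, put

$$\delta(\alpha)=\frac{\operatorname{dist}(\alpha,\{0,\psi\}+\pi\mathbb Z)}{\psi},\qquad q(\alpha)=\frac{\sin\alpha\,\sin(\alpha-\psi)}{\psi^2}.$$

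Call $(0,\psi)+\pi\mathbb Z$ the *band*. Outside it, $q\ge0$. With $\delta=\delta(\alpha)$, define

$$W(\alpha)=\begin{cases}\sqrt\delta-\delta/2&\text{in the band,}\\[2pt]-50\sqrt\delta\;\mathbf 1_{\delta\le1}-3000\,q(\alpha)(1+\delta)^{-1/4}&\text{outside the band.}\end{cases}$$

Then $W\le1$ everywhere, $W\ge3/8$ on $[\psi/4,3\psi/4]$, and $W(\psi-\alpha)=W(\alpha)$.

**Lemma 4.1 (one level).** *Let $a,b\in\mathbb R$ with $a+b=\psi$, let $u,u'\in\mathbb C$, and put $z=u\cos a+u'\cos b$ and $z'=u\sin a+u'\sin b$. Then*

$$W(a)|z|^2+W(a+\pi/2)|z'|^2\ \ge\ 2^{-1/2}\big(W(2a)|u|^2+W(2a-\psi)|u'|^2\big). \tag{4}$$

□

*Proof.* The claim is invariant under exchanging $(a,u)$ with $(b,u')$, and under $(a,b,u')\mapsto(a+\pi/2,b-\pi/2,-u')$. We may thus assume $\psi/2-\pi/4\le a\le\psi/2$.

*Case 1: $a=-\xi\psi$ with $\xi\ge0$.* All four angles in (4) lie outside the band, and

$$\delta(a)=\xi,\quad\delta(a+\pi/2)\ge\max(\xi,2),\quad\delta(2a)=2\xi,\quad\delta(2a-\psi)\le2\xi+1.$$

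Since $\psi^2q(a)=-\sin a\sin b$ and $\psi^2q(a+\pi/2)=\cos a\cos b$, expansion gives

$$q(a)|z|^2+q(a+\pi/2)|z'|^2=\tfrac12\Sigma,\qquad\Sigma:=q(2a)|u|^2+q(2a-\psi)|u'|^2.$$

The terms of $W$ containing $q$ therefore contribute at least

$$3000\,(1+\xi)^{-1/4}\big(2^{-3/4}-\tfrac12\big)\Sigma\ \ge\ 0 \tag{5}$$

to the left side minus the right side of (4). If $\xi>1$, the remaining terms vanish on the left and are nonpositive on the right, which proves (4).

If $\xi\le1$, then $q(2a)\ge\xi$ and $q(2a-\psi)\ge1$, so (5) is at least $200(\xi|u|^2+|u'|^2)$. The remaining terms subtract at most

$$50\sqrt\xi\,\Big((|u|+|u'|)^2-\mathbf 1_{\xi\le1/2}|u|^2\Big)\le150\big(\xi|u|^2+|u'|^2\big).$$

Here we used $2\sqrt\xi|u||u'|\le\xi|u|^2+|u'|^2$, and $\sqrt\xi\le2\xi$ for $\xi>1/2$.

*Case 2: $a=\xi\psi$ with $0<\xi\le1/2$.* Put $\eta=1-2\xi$ and $F=2^{-1/2}W(2a)$. We have $\delta(2a)=\min(2\xi,\eta)$, and $\sqrt\delta-\delta/2$ increases on $[0,1]$. Hence

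$$0\le F\le\sqrt\xi-\xi/\sqrt2\le W(a)-\xi/5,\qquad F\le\sqrt\eta.$$

It follows that $F^2/\xi\le\min(1,\eta/\xi)\le3\sqrt\eta$. From $u=(z-u'\cos b)/\cos a$ and $\tan^2a\le2\psi^2\xi^2$ we obtain

$$\begin{aligned}F|u|^2&\le(1+\tan^2a)\Big((F+\xi/10)|z|^2+(F+10F^2/\xi)|u'|^2\Big)\\&\le\big(W(a)-\xi/20\big)|z|^2+32\sqrt\eta\,|u'|^2.\end{aligned} \tag{6}$$

Next, $z'=z\tan a+u'\sin(\eta\psi)/\cos a$, so $|z'|^2\le8\psi^2(\xi^2|z|^2+\eta^2|u'|^2)$. Also $\delta(a+\pi/2)\ge1/\psi$ and $q(a+\pi/2)\le\psi^{-2}$. Therefore

$$-W(a+\pi/2)|z'|^2\le24000\,\psi^{1/4}\big(\xi^2|z|^2+\eta^2|u'|^2\big)\le\frac{\xi|z|^2+\sqrt\eta\,|u'|^2}{20}. \tag{7}$$

Finally, $2a-\psi=-\eta\psi$ gives $-2^{-1/2}W(2a-\psi)\ge35\sqrt\eta$. Together with (6) and (7), this yields (4). ■

**Theorem 4.2 (expansion).** *There is $c>0$ such that, for all sufficiently large $L=2^k$, the matrix $R$ has at least $cL^2$ singular values of size at least $L^{1/4}/4$.* □

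*Proof.* First fix $\psi\in(0,\psi_0]$. Write $e_\alpha(j)=\exp(2\imath\alpha j)$ for $j\in\mathbb Z$. For a finite sum $Y=\sum_\alpha Y_\alpha e_\alpha$ over distinct angles modulo $\pi$, define

$$Q(Y)=\sum_\alpha W(\alpha)|Y_\alpha|^2.$$

Two such sums are *merged* by

$$Y(j)=Y'(\lfloor j/2\rfloor)+e^{2\imath\psi\lfloor j/2\rfloor}\,Y''(\lceil j/2\rceil). \tag{8}$$

Take $Y'=e^{\imath a}u\,e_{2a}$ and $Y''=e^{\imath b}u'e_{2a-\psi}$, where $a+b=\psi$. Then $Y(j)/e_a(j)$ equals $e^{\imath a}u+e^{\imath b}u'$ for even $j$, and $e^{-\imath a}u+e^{-\imath b}u'$ for odd $j$. In the notation of Lemma 4.1, this says

$$Y=z\,e_a+\imath z'e_{a+\pi/2}.$$

As $a$ runs through the classes modulo $\pi/2$, each angle of $Y'$, of $Y''$, and of $Y$ occurs exactly once. Summing (4) shows that every merge satisfies

$$Q(Y)\ge2^{-1/2}\big(Q(Y')+Q(Y'')\big). \tag{9}$$

By averaging, there is an angle $\theta$ for which

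$$T_\psi=\{0\le\tau<L:\ \theta-\tau\psi\in[\psi/4,3\psi/4]+\pi\mathbb Z\}$$

has at least $L\psi/(2\pi)$ elements. Choose arbitrary coefficients $u_{\psi,\tau}\in\mathbb C$ that vanish for $\tau\notin T_\psi$, and put $U_{\psi,\tau}=u_{\psi,\tau}e_{\theta-\tau\psi}$. By the recursion for $\sigma$, the function

$$Y_\psi(j)=\sum_{\tau=0}^{L-1}e^{2\imath\psi h_\tau(j)}\,U_{\psi,\tau}(\sigma_\tau(j))$$

arises from the $U_{\psi,\tau}$ by $k$ levels of merges (8). Thus (9) gives $Q(Y_\psi)\ge\frac38L^{-1/2}\sum_\tau|u_{\psi,\tau}|^2$.

Replacing $j$ by $j+L$ adds $\tau$ to $h_\tau$ and $1$ to $\sigma_\tau$, so $Y_\psi(j+L)=e^{2\imath\theta}Y_\psi(j)$. The angles occurring in $Y_\psi$ therefore differ by multiples of $\pi/L$, and their exponentials are orthogonal on $\{0,\dots,L-1\}$. Since $W\le1$,

$$\sum_{j=0}^{L-1}|Y_\psi(j)|^2\ \ge\ L\,Q(Y_\psi)\ \ge\ \tfrac38\sqrt L\sum_\tau|u_{\psi,\tau}|^2. \tag{10}$$

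Now let $\psi$ run through the multiples of $\pi/L$ in $[\psi_0/2,\psi_0]$, and define a vector on the arcs of the strip by

$$\varphi(\tau,y,\sigma)=\sum_\psi e^{2\imath\psi y}\,U_{\psi,\tau}(\sigma).$$

Then $(R\varphi)(y,j)=\sum_\psi e^{2\imath\psi y}Y_\psi(j)$. Orthogonality in $y$ and (10) give

$$\|\varphi\|^2=4L\sum_{\psi,\tau}|u_{\psi,\tau}|^2,\qquad\|R\varphi\|^2=L\sum_\psi\sum_{j=0}^{L-1}|Y_\psi(j)|^2\ge\tfrac3{32}\sqrt L\,\|\varphi\|^2.$$

These vectors form a subspace of dimension $\sum_\psi|T_\psi|=\Omega(L^2)$. The min-max principle completes the proof. ■

**Corollary 4.3 (a large minor).** *For all sufficiently large $L=2^k$, some square submatrix $R_0$ of $R$ has $\log|\det R_0|=\Omega(L^2\log L)$.* □

*Proof.* Let $r=\lceil cL^2\rceil$. By the Cauchy–Binet formula, the sum of the squares of all $r\times r$ minors is the $r$-th elementary symmetric function of the squared singular values. It is therefore at least $(\sqrt L/16)^r$. There are at most $2^{5L^2}$ minors. ■

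## 5 Networks for Lattice Machines

A minor of $R$ counts the solutions of a system of monomial equations, with one monomial for each selected line. We now make these monomials appear as leading terms of the gradient of a planar machine. The machine must have only $O(L^2)$ nodes, although there are $L^2$ lines of length $L$.

**Theorem 5.1 (gradient degree of the lattice).** *There is $c>0$ such that $\log D(f_{\Lambda_{p,p}})\ge c\,p^2\log p$ for all sufficiently large $p$.* □

*Proof.* Let $L=2^k$ be large and $M=3L+1$.

*Step 1: a plane directed graph.* Divide a board of $2M\times2M$ cells into four quadrants, and draw a weighted directed graph $H$ as follows.

- The lower right quadrant has one node in each cell. Neighbouring nodes are joined by arcs pointing east or north, with variable weights $w_e$. Each row has an *entrance* at its west end, and each column has an *exit* at its north end.
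- The upper right quadrant contains $M$ nested, disjoint paths. They lead from the exits to the east ends of the rows of the upper left quadrant.
- The upper left quadrant has a *switch* in each cell. Its rows run west and its columns run south.
- The lower left quadrant contains $M$ nested, disjoint paths. They lead from the south ends of the columns of switches to the entrances.

A switch has nodes $\mathsf E,\mathsf N,\mathsf W,\mathsf S$ at the four sides of its cell and a node $\mathsf C$ in the centre. Its arcs are $\mathsf E\to\mathsf C$, $\mathsf N\to\mathsf C$, $\mathsf C\to\mathsf W$, and $\mathsf C\to\mathsf S$, together with $\mathsf N\to\mathsf W$ of weight $-1$ and $\mathsf E\to\mathsf S$ of weight $\beta-1$. Each switch has its own variable $\beta$. Arcs from neighbouring cells enter at $\mathsf E$ and $\mathsf N$, and arcs to neighbouring cells leave from $\mathsf W$ and $\mathsf S$. All unspecified weights are $1$, and no arc crosses the boundary of the board.

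Let $\Phi(w,\beta)$ be the sum, over all sets of node-disjoint directed cycles of $H$, of the product of their arc weights. If we fix which external arcs of a switch are used and sum over its internal arcs, we obtain these factors:

| External arcs used at | Factor |
|---|---|
| none | $1$ |
| $\mathsf E,\mathsf W$ | $1$ |
| $\mathsf N,\mathsf S$ | $1$ |
| $\mathsf E,\mathsf S$ | $1+(\beta-1)=\beta$ |
| $\mathsf N,\mathsf W$ | $1-1=0$ |
| all four | $-(\beta-1)-1+(\beta-1)=-1$ |

In a nonzero contribution, a row of switches can thus become occupied only at its east end. It then stays occupied until it contributes exactly one factor $\beta$. The degree in the variables $\beta$ is therefore the number of paths used in the upper right quadrant.

Every cycle passes through that quadrant. So a term of degree one comes from a single cycle that turns once in the upper left quadrant. Index each switch by the entrance $i$ that its column feeds and the exit $i'$ that feeds its row. Then

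$$\Phi(w,\beta)=1+\sum_{i,i'}\beta_{ii'}A_{ii'}(w)+(\text{terms of degree at least two in }\beta), \tag{11}$$

where $A_{ii'}$ is the total weight of the paths from entrance $i$ to exit $i'$ in the lower right quadrant. Crossing gadgets with negative weights are familiar from matchgates (Valiant 2008).

*Step 2: from cycles to even sets.* Split each node $a$ of $H$ into two nodes $a^-,a^+$ joined by a new edge, called a *link*. Replace each arc $a\to b$ by an undirected edge $a^+b^-$. The incoming arcs are consecutive around every node of $H$, so the resulting graph $G_L$ is plane.

Every cell now contains one of finitely many plane graphs, with at most one edge crossing each side. Draw each of these graphs on a sufficiently fine square block of the lattice, representing nodes by disjoint connected sets and placing the outgoing edges at the middles of the sides. The block size is independent of $L$. Assembling the blocks shows that $G_L$ is a minor of $\Lambda_{\kappa L,\kappa L}$ for an absolute integer constant $\kappa$.

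In $f_{G_L}$, set $t_e=1/\varepsilon$ on links, and set $t_e$ equal to $\varepsilon$ times the arc weight on all other edges. Each node meets exactly one link. At every node, an even set therefore has at least as many other edges as links. Equality holds at all nodes exactly for the sets that correspond to node-disjoint directed cycles of $H$. The substitution thus gives a polynomial in $\varepsilon$ whose value at $\varepsilon=0$ is $\Phi$. By Lemma 3.4,

$$D(f_{\Lambda_{\kappa L,\kappa L}})\ge D(f_{G_L})\ge D(\Phi). \tag{12}$$

*Step 3: a test system.* Number the columns and rows of the lower right quadrant from $0$, eastwards and northwards. Place the node $(\tau,y)$ of the strip in column $\tau-y+2L$ and row $y$. Arcs with $\sigma=0$ then point east, and arcs with $\sigma=1$ point north. Give weight $1$ to the horizontal arcs west of the nodes $(0,y)$ and to the vertical arcs north of the nodes $(L,y)$. Give weight $0$ to all other arcs of the quadrant outside the strip.

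For each $0\le y,j<L$, one of the polynomials $A_{ii'}$ now becomes the sum $A_{(y,j)}$ over all paths in the strip from $(0,y)$ to $(L,y+j)$. Different pairs $(y,j)$ belong to different switches.

Let $\mathcal R$ and $\mathcal C$ be the sets of lines and arcs that index the matrix $R_0$ of Corollary 4.3. For a new small parameter $\varepsilon>0$ and each arc $e=(\tau,y,\sigma)$ of the strip, write

$$w_e=\varepsilon^{\sigma\rho(\tau)}\zeta_e,\qquad\text{with }\zeta_e=1\text{ for }e\notin\mathcal C.$$

Consider the test system for $\Phi$ that sets every $\beta$ to zero, fixes every $w_e$ with $e\notin\mathcal C$ as just described, and requires

$$\frac{\partial\Phi/\partial\beta_{(y,j)}}{\Phi}=\varepsilon^{j(j+1)/2}\qquad\text{for }(y,j)\in\mathcal R. \tag{13}$$

It has as many equations as variables, since $|\mathcal R|=|\mathcal C|$. By (11), at $\beta=0$ we have $\Phi=1$, and the left side of (13) is $A_{(y,j)}$.

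A path contributing to $A_{(y,j)}$ has exactly $j$ steps north. Its exponent of $\varepsilon$ is the sum of $j$ distinct values of $\rho$, so it is at least $j(j+1)/2$. By (3), equality holds only for the digital line $(y,j)$. After division by $\varepsilon^{j(j+1)/2}$, the equations (13) are therefore polynomial in $(\varepsilon,\zeta)$, and at $\varepsilon=0$ they read

$$\prod_{e\in\mathcal C}\zeta_e^{R_{(y,j),e}}=1\qquad\text{for }(y,j)\in\mathcal R.$$

By the Smith normal form, this system has $|\det R_0|$ solutions with nonzero coordinates. At each of them its Jacobian is $R_0\operatorname{diag}(\zeta_e^{-1})$, which is nonsingular. They all persist for small $\varepsilon>0$. The other equations only fix variables, so we obtain regular solutions of the whole test system. Hence

$$\log D(\Phi)\ge\log|\det R_0|=\Omega(L^2\log L). \tag{14}$$

Given $p$, take the largest power of two $L$ with $\kappa L\le p$, and combine (12) and (14) with Lemma 3.4(iv). ■

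**Theorem 5.2 (lower bound).** *For every $d$ there are $c_d>0$ and $p_d$ with the following property. Let $p_d\le p\le m$ and $n=pm$. Let $G$ be $\Lambda_{p,m}$, with or without an additional bias node joined to any set of its nodes. Every algebraic network of degree $d$ that computes the partition sum of $G$, or all its edge correlations, on some nonempty open set of weights has at least*

$$c_d\,n\log p$$

*nodes. For the square lattice this is $\Omega(n\log n)$.* □

*Proof.* We may assume $d\ge3$. The graph $G$ contains $\lfloor m/p\rfloor$ disjoint copies of $\Lambda_{p,p}$. Theorem 5.1 and Lemma 3.4(iii), (iv) give $\log D(f_G)\ge\frac c2n\log p$.

Suppose a network of size $S$ computes all edge correlations. For each edge $e=(i,j)$, add two nodes $t_e,g_e$ defined by

$$(x_e^2+1)t_e=x_e^2-1,\qquad(1-t_e^2)g_e=\langle s_is_j\rangle-t_e.$$

By (1) and (2), Lemma 3.3 applies and gives $(S+2|E|)\log d\ge\log D(f_G)$.

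If a network of size $S$ computes $Z$, then Lemma 3.1 and (2) give a network of size $2S+2|E|$ for the edge correlations. In either case,

$$2S+4|E|\ \ge\ \frac{c\,n\log p}{2\log d}.$$

Since $|E|\le3n$, the claim follows for large $p$. ■

The bound also applies to the probability of one complete activation pattern, since $Z$ can be recovered from it with $O(n)$ further nodes. We next show that, for this class of networks, the order of the bound cannot be raised.

**Theorem 5.3 (upper bound).** *Let $2\le p\le m$ and $n=pm$. An algebraic network of degree $3$ and size $O(n\log p)$, with unbounded fan-in, computes the partition sum and all edge correlations of $\Lambda_{p,m}$ without a bias node, for all real weights.* □

*Proof.* We use the formula of Kac and Ward (1952); a proof is given by Lis (2016). For a plane graph with straight edges, it states that $f_G(t)^2=\det(1-K)$. The matrix $K$ is indexed by oriented edges. If $e'$ starts where $e$ ends and is not the reverse of $e$, then $K_{ee'}=t_e\exp(\imath\vartheta/2)$, where $\vartheta\in(-\pi,\pi)$ is the turning angle. All other entries vanish.

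Group the two orientations of each edge, so that $1-K$ consists of $2\times2$ blocks. Each principal block minor equals $f_{G'}(t)^2$ for a subgraph $G'$, and by (1) it is positive for real weights. Hence a block LU factorisation exists for every order of the edges. Each block of the factors is an original block minus a sum of products of earlier blocks, possibly multiplied by the inverse of a pivot. Since the fan-in is unrestricted, it takes $O(1)$ nodes. By induction, a block for edges $e<e'$ can be nonzero only if they are joined by a chain of successively adjacent edges whose interior members precede $e$.

Order the edges by nested dissection (George 1973). Split a rectangle of nodes by halving its longer side, order the edges within the two halves recursively, and put the *separator* edges between the halves last. The edges leaving a rectangle come after all edges inside it. So a separator edge shares nonzero blocks with later edges only if they belong to the same separator or leave its rectangle.

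There are $O(m/p)$ rectangles of width $p$ and length greater than $p$. Each has $p$ separator edges and at most $2p$ leaving edges, so together they contribute $O(n)$ blocks. All other rectangles have aspect ratio at most three, and each contributes a number of blocks bounded by a constant times its area. Every lattice node lies in $O(\log p)$ of them. The total is $O(n\log p)$.

The product of the pivot determinants, one square root, and (1) now give $Z$ with $O(n)$ more nodes. Every divisor is nonzero and the radicand is positive. Thus Lemma 3.1 applies without shrinking the domain, and (2) gives the correlations. ■

**Corollary 5.4 (the limit of linear size).** *For a minor-closed class of simple graphs, the following are equivalent.*

*(i) The class has bounded treewidth.*

*(ii) Its partition sums have algebraic networks of bounded degree and size $O(|N|+|E|)$.*

*(iii) Its vectors of edge correlations have such networks.* □

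*Proof.* Under (i), the activations can be summed out one at a time using tables of bounded size, which gives (ii). Lemma 3.1 and (2) show that (ii) implies (iii). By Robertson and Seymour (1986), every graph of sufficiently large treewidth has $\Lambda_{p,p}$ as a minor. If (i) fails, the class therefore contains all square lattices, and Theorem 5.2 excludes (iii). ■

**Corollary 5.5 (matchings and determinants).** *There are planar bipartite graphs of maximum degree three, with arbitrarily many nodes $n$, for which both of the following require arithmetic circuits of size $\Omega(n\log n)$, even with division and arbitrary complex constants: the perfect matching polynomial, and the determinant of the biadjacency matrix. In both cases each edge carries its own variable.* □

*Proof.* Take the graphs $G_L$, which have $\Theta(L^2)$ nodes and edges. Their perfect matchings correspond to the sets of node-disjoint cycles of $H$, with links covering the unused nodes. Giving weight $1$ to the links and the arc weights to the other edges turns the matching polynomial $f$ into $\Phi$. By Lemma 3.4(i) and (14), $\log D(f)=\Omega(n\log n)$.

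A circuit of size $S$ is a network of degree $2$. Lemma 3.1, one division per edge, and Lemma 3.3 give $D(f)\le2^{2S+2|E|}$. For a planar bipartite graph, the determinant becomes $\pm f$ after changing the signs of suitable variables (Kasteleyn 1967), so the same bound holds for it. ■

## 6 Discussion

Among minor-closed classes, the linear size that Rüger obtained by decimation extends to bounded treewidth and no further. This remains true if one allows new transformations, auxiliary nodes, or determinant formulae, provided that each step is algebraic of bounded degree in the Boltzmann factors and earlier values. For sufficiently wide lattices without bias weights, the optimal number of network nodes per lattice node is proportional to the logarithm of the width. Restricting to small or positive weights does not help, since these still form open sets.

The results concern exact computation with independent weights. They do not cover approximation, a single correlation, or networks that make unrestricted use of exponentials and logarithms at internal nodes. The constant in the lower bound is very small, and we have not tried to optimise it.

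Theorem 5.3 counts nodes and lets them have large fan-in. For circuits of bounded fan-in, the lower bound holds but need not be sharp. Any stronger bound for these circuits must use the restriction on fan-in, so it cannot come from the gradient degree alone.
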